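\documentclass[graybox]{svmult}

\usepackage{mathptmx}
\usepackage{amsmath,amssymb}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\trans}{^T}

\begin{document}

\title*{The noise cost of serial recovery in\\compressed sensing of sparse tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\abstract{A sparse tensor that has been compressed along every mode can be reconstructed serially, one mode at a time and one fiber at a time. Without noise, the serial method GTCS-S of Friedland, Li, Schonfeld and Bernal is exact. We determine, up to logarithmic factors, how much accuracy this architecture must give up under white noise. The setting is a $k$-sparse tensor of fixed order $d\ge2$ with entries bounded by $N\sigma$, independent $m\times N$ Bernoulli measurement matrices, and Gaussian noise of variance $\sigma^2$. We assume that $k\gtrsim\ln^2N$, that $k\ln^4N\lesssim m\lesssim N$, and that intermediate entries are stored in words of order $\ln N$ bits. Joint recovery then has mean squared error $O(k\sigma^2\ln N)$. We prove that the best worst-case mean squared error of a serial decoder is $k^2\sigma^2$, up to logarithmic factors, for every $d$. The lower bound allows an arbitrary solver, of unlimited computational power, on each fiber. If the first-stage solvers return at most $s$ nonzero entries, the optimal error becomes $k^2\sigma^2N/s$, again up to logarithmic factors, as long as $N/s\le\lfloor m/2\rfloor^{d-2}$. When $m/k$ is polylogarithmic, it follows that the error estimate given for GTCS-S is essentially optimal among all serial decoders for matrices. For $d\ge3$ it can be improved, but not by solvers with $m$-sparse output once $N\ge m^{d-1}$. The lower bounds do not apply to methods that process the fibers jointly or revisit the data.}

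\section{Introduction}
In compressed sensing of tensors, a tensor $\cX\in\R^{N\times\ldots\times N}$ of order $d$ with at most $k$ nonzero entries is observed through
\begin{equation}\label{model}
\cY=\cX\times_1U_1\times_2\ldots\times_dU_d+\cE,\qquad U_l\in\R^{m\times N}.
\end{equation}
Kronecker compressed sensing (KCS) \cite{KCS} treats Eq.~\eqref{model} as one large linear system. The serial method GTCS-S \cite{FLS,FLSB} solves a small $\ell_1$ problem on each mode-$1$ fiber of $\cY$, then on each mode-$2$ fiber of the result, and so on. If $\cE=0$ and each $U_l$ has the null space property of order $k$, it returns $\cX$. For noise with independent entries and $\|\cE\|_F\le\varepsilon$, Friedland, Li, Schonfeld and Bernal \cite{FLSB} obtain
\begin{equation}\label{old}
\|\hat\cX-\cX\|_F\le C_2^d\varepsilon,
\end{equation}
assuming the restricted isometry property and an even distribution of the errors at every stage. If the noise variance is $\sigma^2$, the square of this bound has order $m^d\sigma^2$, which is at least $k^d\sigma^2$. With unit-norm columns, a joint decoder achieves $O(k\sigma^2\ln N)$.

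We ask how much of this gap can be closed by using better fiber solvers. We call a decoder \emph{serial} if it follows the data flow of GTCS-S, with arbitrary maps in place of $\ell_1$ minimization, and stores each intermediate entry in $b$ bits. Some limit on precision is needed, because one real number can encode a whole fiber. The \emph{width} $s\le N$ of the decoder bounds the number of nonzero entries returned by a first-stage solver. Thus $s=N$ is no restriction, while $\ell_1$ minimization can be carried out with $s=m$.

Let the entries of $U_1,\ldots,U_d$ be independent and uniform on $\{\pm m^{-1/2}\}$, and let those of $\cE$ be independent $\mathcal N(0,\sigma^2)$. The \emph{risk} of a decoder is the supremum of $\Ex\|\hat\cX-\cX\|_F^2$ over all $k$-sparse $\cX$ with entries in $[-N\sigma,N\sigma]$. The expectation is over the matrices and the noise. Put $L=b+d\ln N$, and suppose that $k\ge L^2$ and $kL\le m\le N/C$ for a large absolute constant $C$. Our main result (Theorem~\ref{thmtensor}) is that every serial decoder satisfies
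\begin{equation}\label{mainlower}
\text{risk}\ \ge\ \frac{c\,k^2\sigma^2}{L^9}\,\min\Big\{\frac Ns,\ m^{d-2}\Big\}.
\end{equation}
Conversely, suppose that $b\ge C_d\ln N$, $C_dk\ln^4N\le m\le N$ and $N/s\le\lfloor m/2\rfloor^{d-2}$. We then construct a serial decoder (Theorem~\ref{thmupper}) with
\begin{equation}\label{mainupper}
\text{risk}\ \le\ C_d\,k^2\sigma^2\,\frac Ns\,\ln^dN.
\end{equation}
Take $b$ and $m/k$ polylogarithmic in $N$, and disregard logarithms. The squared error $k^d\sigma^2$ from Eq.~\eqref{old} can then be lowered to $k^2\sigma^2$ within the serial architecture, and no further. It cannot be lowered at all if $s\le m$ and $N\ge m^{d-1}$.

Later work on staged recovery by He and Joseph \cite{HJ24,HJ26} gives algorithms and recovery guarantees. The first stage in \cite{HJ24} treats all fibers together, so it is not serial in our sense. We know of no earlier lower bound for the class of serial decoders. The closest lower bounds concern estimation under communication constraints \cite{ZDJW,BGMNW,HOW,BHO}, where one receiver estimates a whole vector from short messages. Lemma~\ref{leminfo} below is a variant of the information bounds used there. Those bounds alone do not give Eq.~\eqref{mainlower}, since here each coordinate has its own receiver and its own messages. Indeed, if $U_1$ were the identity, the first stage would lose essentially nothing. The loss comes from interference by coordinates that a given receiver cannot resolve. A related effect limits inference on one coefficient in sparse regression \cite{CG}, and it appears as a bias term in the analysis of averaged debiased estimators \cite{LLST}. To show that no decoder avoids it, we combine moment matching \cite{LNS,CL} with Lindeberg's replacement method and a concentration argument. The decoder behind Eq.~\eqref{mainupper} is a multilinear form of debiasing \cite{ZZ}, with sample splitting.

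Section~\ref{secmat} proves the lower bound for matrices. Section~\ref{secten} extends it to tensors and gives the matching decoders.

\section{Serial Recovery of Matrices}\label{secmat}
\subsection{Notation and Definitions}
We write $[N]=\{1,\ldots,N\}$. The spectral norm of a matrix is $\|\cdot\|_2$, the standard basis vectors are $e_1,e_2,\ldots$, and $g$ is a standard Gaussian vector in $\R^m$. The total variation distance between two laws is half of their $\ell_1$ distance. The letters $c,C$ denote positive constants, and $C_d$ denotes a constant that depends only on $d$. Throughout, $\Omega$ is an alphabet of at most $2^b$ symbols, one of which is called $0$.

In this section the observation is
\[
Y=U_1XU_2\trans+E,\qquad U_1\in\R^{m\times N},\quad U_2\in\R^{M\times N'},
\]
where $E$ has independent $\mathcal N(0,\sigma^2)$ entries. The columns of $Y$ are $y_1,\ldots,y_M$.

\begin{definition}[Serial Decoder for Matrices]\label{defmat}
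A serial decoder with word length $b$ and width $s\in[N]$ forms an array $Z\in\Omega^{N\times M}$ with entries $z_{ij}=f_{ij}(y_j)$ and with at most $s$ nonzero entries in each column. It then computes the $i$-th row of $\hat X$ from the $i$-th row of $Z$. All maps are arbitrary measurable functions, and they may depend on $U_1$, $U_2$, $k$ and $\sigma$.
\end{definition}

\begin{definition}[Regular Matrix]
A matrix $U\in\R^{m\times N}$ with unit columns $u_1,\ldots,u_N$ is $K$-regular if the following conditions hold.
\begin{enumerate}
\item[(R1)] $\|U\|_2^2\le KN/m$.
\item[(R2)] $\|Ux\|_2\le K\|x\|_2$ for every $2k$-sparse $x$.
\item[(R3)] If $B\subset[N]$ and $|B|\le N/K$, then every unit vector of $\R^m$ equals $Uh$ for some $h$ that vanishes on $B$ and has $\|h\|_\infty\le K\sqrt m/N$.
\end{enumerate}
\end{definition}

The next lemma is routine, and its proof is given in the Appendix.

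\begin{lemma}\label{lemreg}
There are absolute constants $K\ge2$ and $C$ such that, if $k\ln N\le m\le N/C$, then an $m\times N$ matrix with independent entries uniform on $\{\pm m^{-1/2}\}$ is $K$-regular with probability at least $1/2$.
\end{lemma}

\subsection{The Information in One Word}
A short word computed from a noisy vector can be sensitive to only a few of the directions $u_l$. We need this fact for complex displacements.

Given $f:\R^m\to\Omega$ and $y\in\R^m$, put $p_z(y)=\Prob\{f(y+g/\sqrt2)=z\}$. Symbols with $p_z\equiv0$ are omitted from all sums. For the other symbols, $p_z$ is positive everywhere. For a unit vector $u$, the formula
\begin{equation}\label{tilt}
p_z(y+tu)=\Ex\big[\mathbf 1\{f(y+g/\sqrt2)=z\}\,e^{\sqrt2\,t\,u\trans g-t^2}\big]
\end{equation}
holds for real $t$, and it defines an entire function of $t\in\mathbb C$.

\begin{lemma}\label{leminfo}
Let $U\in\R^{m\times N}$ have unit columns. Let $L\ge\max\{1,b+\ln N\}$ and $0<4\tau^2L\le1$. Define
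\[
F_l(y)=\max_{t\in\mathbb C,\ |t|\le\tau}\ \sum_z\frac{|p_z(y+tu_l)-p_z(y)|^2}{p_z(y)},\qquad l\in[N].
\]
Then $F_l\le1$, and for every $y\in\R^m$,
\begin{equation}\label{infobound}
\sum_{l=1}^NF_l(y)\le24\,\|U\|_2^2\,\tau^2L\Big(1-p_0(y)+\frac1N\Big).
\end{equation}
\end{lemma}
\begin{proof}
Fix $y$ and abbreviate $p_z=p_z(y)$. By Eq.~\eqref{tilt} and the Cauchy--Schwarz inequality, the sum that defines $F_l$ is at most
\[
\Ex\big|e^{\sqrt2\,t\,u_l\trans g-t^2}-1\big|^2=e^{2|t|^2}-1\le1.
\]

Let $\phi_z(g)=\mathbf 1\{f(y+g/\sqrt2)=z\}/p_z$, and let $\phi_{z,n}$ be its component of degree $n$ in the Hermite expansion. Let $H_n$ be the orthonormal Hermite polynomials in one variable. Put $c_{z,l,n}=\Ex[\phi_zH_n(u_l\trans g)]$ and $\rho=\sqrt2\,\tau$. The generating function $e^{\sqrt2\,t\gamma-t^2}=\sum_n(\sqrt2\,t)^nH_n(\gamma)/\sqrt{n!}$ and the Cauchy--Schwarz inequality give, for $|t|\le\tau$,
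\[
\Big|\frac{p_z(y+tu_l)}{p_z}-1\Big|^2\le(e-1)\sum_{n\ge1}\rho^{2n}c_{z,l,n}^2.
\]
For $n\ge1$, the Gram matrix of the variables $H_n(u_l\trans g)$, $l\in[N]$, is the $n$-th entrywise power of $U\trans U$. Entrywise multiplication by a positive semidefinite matrix with unit diagonal does not increase the spectral norm. Hence $\sum_lc_{z,l,n}^2\le\|U\|_2^2\,\|\phi_{z,n}\|_{L_2}^2$.

Put $\epsilon=2\rho^2=4\tau^2$. Gaussian hypercontractivity \cite[Ch.~11]{OD} gives
\[
\sum_{n\ge0}\rho^{2n}\|\phi_{z,n}\|_{L_2}^2\le\|\phi_z\|_{L_{1+\rho^2}}^2=p_z^{-2\rho^2/(1+\rho^2)}\le p_z^{-\epsilon}.
\]
The term with $n=0$ equals $1$. Therefore
\[
\sum_lF_l(y)\le2\|U\|_2^2\sum_z\big(p_z^{1-\epsilon}-p_z\big).
\]
By concavity, $p^{1-\epsilon}\le(1-\epsilon)\alpha^{-\epsilon}p+\epsilon\alpha^{1-\epsilon}$ for every $\alpha>0$. For $z=0$ take $\alpha=1$, which gives $p_0^{1-\epsilon}-p_0\le\epsilon(1-p_0)$. For $z\ne0$ take $\alpha=e^{-L}$. Since $e^{\epsilon L}\le1+2\epsilon L\le3$, this gives $p_z^{1-\epsilon}-p_z\le2\epsilon Lp_z+3\epsilon e^{-L}$. Summing over $z$ and using $2^be^{-L}\le1/N$ yields Eq.~\eqref{infobound}. \qed
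\end{proof}

Only half of the noise variance enters the definition of $p_z$. The other half smooths $F_l$, and this will prevent the sensitive directions from changing with the signal.

\begin{lemma}\label{lemsmooth}
In the setting of Lemma~\ref{leminfo}, let $M\ge1$, and put
\[
P_z(y)=\Prob\{f(y+g)=z\},\qquad\Psi_l(y)=\frac1M+\Ex F_l(y+g/\sqrt2).
\]
Then $\ln\Psi_l$ is Lipschitz with constant $2\sqrt{\ln(2M)}$. Moreover, $P_z(y+tu_l)$ extends to an entire function of $t$, and
\begin{equation}\label{complexmass}
\sum_z|P_z(y+tu_l)|\le e^{\Psi_l(y)/2},\qquad t\in\mathbb C,\ |t|\le\tau.
\end{equation}
\end{lemma}
\begin{proof}
Let $v$ be a unit vector. Then $v\trans\nabla\ln\Psi_l(y)=\sqrt2\,\mu$, where $\mu$ is the mean of $v\trans g$ under the law with density $(1/M+F_l(y+g/\sqrt2))/\Psi_l(y)$ relative to the law of $g$. This density is at most $2M$. By Jensen's inequality, $e^{\mu^2}\le2M\,\Ex e^{\mu v\trans g}=2Me^{\mu^2/2}$. Thus $\mu^2\le2\ln(2M)$.

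Next, $P_z(y+tu_l)=\Ex\,p_z(y+g/\sqrt2+tu_l)$. By Eq.~\eqref{tilt} this is entire in $t$, and its sum over $z$ is $1$. Two applications of the Cauchy--Schwarz inequality give
\begin{align*}
\Big(\sum_z|P_z(y+tu_l)|\Big)^2&\le\sum_z\frac{|P_z(y+tu_l)|^2}{P_z(y)}\\
&=1+\sum_z\frac{|P_z(y+tu_l)-P_z(y)|^2}{P_z(y)}\le1+\Ex F_l(y+g/\sqrt2).
\end{align*}
This implies Eq.~\eqref{complexmass}. \qed
\end{proof}

\subsection{A Sparse Prior and Its Shifts}
Let $a>0$ and $0<\eta<1$, and let $\lambda$ be the uniform law on $[0,a]$. Let $\pi$ be the sum of $\eta\lambda$ and an atom of mass $1-\eta$ at zero. Shifting $\pi$ moves the atom and destroys sparsity. However, the effect of a small shift on the low-order moments can be reproduced while the atom stays in place.

\begin{lemma}\label{lemmoment}
Let $r\ge1$ be an integer and let $|h|\le a/(2r^2)$. There is a polynomial $\varphi$ with
\[
\int\varphi\,d\lambda=0,\qquad\|\varphi\|_{L_2(\lambda)}\le\frac{8r^3|h|}{\eta a},\qquad\max_{[0,a]}|\varphi|\le2r\|\varphi\|_{L_2(\lambda)},
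\]
such that the signed measure $\pi'=\pi+\eta\varphi\lambda$ satisfies $\int p\,d\pi'=\int p(x+h)\,d\pi(x)$ for all polynomials $p$ of degree at most $r$.
\end{lemma}
\begin{proof}
Let $p$ have degree at most $r$, and write $\|p\|_\infty=\max_{[0,a]}|p|$. Expansion in Legendre polynomials gives $\|p\|_\infty\le(r+1)\|p\|_{L_2(\lambda)}\le2r\|p\|_{L_2(\lambda)}$. Markov's inequality $\|p'\|_\infty\le(2r^2/a)\|p\|_\infty$ and Taylor's formula give, for $x\in[0,a]$,
\[
|p(x+h)-p(x)|\le\big(e^{2r^2|h|/a}-1\big)\|p\|_\infty\le\frac{8r^3|h|}a\|p\|_{L_2(\lambda)}.
\]
Let $\varphi$ be the polynomial of degree at most $r$ that represents the functional $p\mapsto\eta^{-1}\int(p(x+h)-p(x))\,d\pi(x)$ in $L_2(\lambda)$. It has all the stated properties. \qed
\end{proof}

\subsection{Lower Bound in the Presence of Noise}
\begin{theorem}[Lower Bound for Matrices]\label{thmmat}
For every $K\ge2$ there are $c,N_0>0$ with the following property. Let $N\ge N_0$, $L\ge b+\ln(NM)$ and $L^2\le k\le m\le N$. There is a random vector $\xi\in[0,N\sigma]^N$, whose law depends only on $K,k,m,N,M,L,s$ and $\sigma$, such that $X=\xi e_1\trans$ satisfies
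\begin{equation}\label{matlower}
\Ex\big[\mathbf 1\{\xi\text{ is $k$-sparse}\}\,\|\hat X-X\|_F^2\big]\ge\frac{c\,k^2\sigma^2}{L^9}\min\Big\{\frac Ns,\frac Mm\Big\}
\end{equation}
for every $K$-regular $U_1$, every $U_2$ whose first column has entries in $[-M^{-1/2},M^{-1/2}]$, and every serial decoder with word length $b$ and width $s$.
\end{theorem}

The idea is that a typical row of $Z$ is insensitive to most coordinates of $\xi$. A change in the coordinate that this row must estimate produces the same data as a small shift of those other coordinates. By Lemma~\ref{lemmoment}, the row cannot tell this shift from an ordinary fluctuation of the prior.

\begin{proof}
Rescale so that $\sigma=1$. Write $U=U_1$, and let $w$ be the first column of $U_2$. Given $\xi=x$, the columns $y_j$ are independent, and $y_j$ has the law of $w_jUx+g$. We take $N_0$ large, so that $L\ge10$ and $k\ge10L\ge100$. Put
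\begin{equation}\label{params}
\eta=\frac k{100N},\quad a^2=\frac{c_1}{L^3}\min\Big\{\frac{mN}s,M\Big\},\quad\tau=\frac{8a}{\sqrt M},\quad r=\lceil L\rceil,\quad\theta=\frac{c_2a}{r^3}\sqrt{\frac km},
\end{equation}
where $c_1,c_2>0$ are small enough in terms of $K$. Then $a\le N$, $4\tau^2L\le1$, $\theta\le a/10$ and $\eta\ge e^{-L}$. Let the coordinates of $\xi$ be independent with law $\pi$, and let $S$ be the event that $\xi$ is $k$-sparse. We have
\begin{equation}\label{sparseevent}
\Prob(S^c)\le\binom Nk\eta^k\le(e/100)^k\le e^{-30L}.
\end{equation}

\emph{Step 1: most rows are insensitive to most coordinates on average.}
Let $\Psi_{ijl}$ be the function $\Psi_l$ of Lemma~\ref{lemsmooth} for the map $f_{ij}$. Put
\[
\psi_{ijl}=\Ex\Psi_{ijl}(w_jU\xi),\qquad J_{il}=\sum_{j=1}^M\Big(\psi_{ijl}-\frac1M\Big)\ge0.
\]
For fixed $j$ and $y$, the quantities $1-p_0(y)$ belonging to $f_{1j},\ldots,f_{Nj}$ add up to at most $s$. By Eq.~\eqref{infobound} and (R1),
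\[
\sum_{i,l}J_{il}\le24M\,\frac{KN}m\,\tau^2L(s+1)\le3072Kc_1N^2\le\frac{N^2}{4K}.
\]
Hence at least $N/2$ indices $i$ satisfy $\sum_lJ_{il}\le N/(2K)$. Fix such an $i$, and let $B=\{i\}\cup\{l:J_{il}>1\}$. Then $|B|\le N/K$, and
\begin{equation}\label{meaninfo}
\sum_j\psi_{ijl}\le2,\qquad l\notin B.
\end{equation}

\emph{Step 2: the average bound holds with high probability.}
Let $Q$ be the standard normal tail function. We may take $\xi_l=a\max\{0,1-Q(\zeta_l)/\eta\}$, where $\zeta$ is standard Gaussian in $\R^N$. If $Q(T)=\eta$, then $1\le T\le\sqrt{2L}$ and $|Q'(T)|/Q(T)\le T+1/T\le3\sqrt L$. So the map $\zeta\mapsto\xi$ is Lipschitz with constant $3a\sqrt L$.

Fix $j$ and $l$. By Lemma~\ref{lemsmooth} and (R2), the restriction of $\zeta\mapsto\ln\Psi_{ijl}(w_jU\xi)$ to $S$ is Lipschitz with constant
\[
\Lambda=2\sqrt L\cdot\frac K{\sqrt M}\cdot3a\sqrt L\le6K\sqrt{c_1/L}.
\]
Extend it to $\R^N$ with the same constant, and let $\mu$ be the mean of the extension. By Gaussian concentration \cite[Thm.~5.6]{BLM}, the extension differs from $\mu$ by more than $1$ with probability at most $2e^{-1/(2\Lambda^2)}\le e^{-30L}$. With Eq.~\eqref{sparseevent}, we get $|\ln\Psi_{ijl}(w_jU\xi)-\mu|\le1$ outside an event of probability $2e^{-30L}$. It follows that $\psi_{ijl}\ge e^{\mu-1}/2$, and that $\Psi_{ijl}(w_jU\xi)\le15\psi_{ijl}$ outside this event.

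There are $NM\le e^L$ pairs $(j,l)$. So the set $G$ of vectors $\xi$ that satisfy all these inequalities has $\Prob(\xi\notin G)\le2e^{-29L}$. If $\|U(x-\xi)\|_2\le3a$, then replacing $\xi$ by $x$ changes $\ln\Psi_{ijl}(w_jU\xi)$ by at most $6a\sqrt{L/M}\le\ln(4/3)$. By Eq.~\eqref{meaninfo},
\begin{equation}\label{whp}
\sum_j\Psi_{ijl}(w_jUx)\le40\qquad\text{if }l\notin B,\ \ \xi\in G,\ \ \|U(x-\xi)\|_2\le3a.
\end{equation}

\emph{Step 3: moving a change of $\xi_i$ to the other coordinates.}
By (R3), $\theta u_i=Uh$ for some $h$ that vanishes on $B$ and satisfies
\[
\|h\|_\infty\le\frac{K\theta\sqrt m}N=\frac{Kc_2a\sqrt k}{Nr^3}\le\frac a{2r^2}.
\]
If $h'$ is obtained from $h$ by setting some coordinates to zero, then (R1) gives
\begin{equation}\label{partial}
\|Uh'\|_2\le K^{3/2}\theta\le a.
\end{equation}
Apply Lemma~\ref{lemmoment} to each $h_l$ to obtain $\varphi_l$ and $\pi_l'$. For $l\in B$ we have $\pi_l'=\pi$. For every $l$,
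\[
\|\varphi_l\|_{L_2(\lambda)}\le\frac{800Kc_2}{\sqrt k},\qquad\max_{[0,a]}|\varphi_l|\le\frac{1600Kc_2r}{\sqrt k}\le1,
\]
because $r\le2\sqrt k$. Thus $\pi_l'$ is a probability law. Replace any set of factors of $\pi^{\otimes N}$ by the corresponding laws $\pi_l'$. The density $D$ of the resulting law relative to $\pi^{\otimes N}$ satisfies
\begin{equation}\label{density}
\int D^2\,d\pi^{\otimes N}\le\prod_l\big(1+\eta\|\varphi_l\|_{L_2(\lambda)}^2\big)\le e^{0.01}.
\end{equation}

\emph{Step 4: replacing the coordinates one at a time.}
For $t\in[0,a]$, let $\nu_t$ be the law of the $i$-th row of $Z$ given $\xi_i=t$. We claim that
\begin{equation}\label{tv}
\mathrm{TV}(\nu_t,\nu_{t+\theta})\le0.1,\qquad0\le t\le a-\theta.
\end{equation}
For $n=0,\ldots,N$, consider the following signal with independent coordinates. Coordinate $i$ equals $t$. Coordinate $l\ne i$ has law $\pi_l'$ if $l\le n$, and has the law $\pi$ shifted by $h_l$ if $l>n$. Let $\mu_n$ be the law of the $i$-th row of $Z$ for this signal. Since $Uh=\theta u_i$, we have $\mu_0=\nu_{t+\theta}$. By Eq.~\eqref{density}, $\mathrm{TV}(\mu_N,\nu_t)\le\frac12(e^{0.01}-1)^{1/2}\le0.06$. Also $\mu_{l-1}=\mu_l$ for $l\in B$.

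Now let $l\notin B$. The signals that define $\mu_{l-1}$ and $\mu_l$ can both be written as $x+ve_l$, where the scalar $v$ is independent of $x$ and only the law of $v$ differs. Here
\[
x=\xi'+\sum_{n>l}h_ne_n+(t-\xi_i')e_i-\xi_l'e_l,
\]
and $\xi'$ has independent coordinates, with laws $\pi_n'$ for $n<l$ and $\pi$ for $n\ge l$. By Eq.~\eqref{partial}, $\|U(x-\xi')\|_2\le3a$. By Eq.~\eqref{density} and the Cauchy--Schwarz inequality, $\Prob(\xi'\notin G)\le e^{-14L}$.

Condition on a value $\xi'\in G$. Let $P(v)\in\ell_1(\Omega^M)$ be the law of the $i$-th row of $Z$ for the signal $x+ve_l$. It is a product over $j$, and it is entire in $v$. If $|v|\le8a$, then $|w_jv|\le\tau$. So Eqs.~\eqref{complexmass} and \eqref{whp} give
\[
\|P(v)\|_1\le\exp\Big(\frac12\sum_j\Psi_{ijl}(w_jUx)\Big)\le e^{20},\qquad v\in\mathbb C,\ |v|\le8a.
\]
By Cauchy's estimate, the $n$-th Taylor coefficient of $P$ has norm at most $e^{20}(8a)^{-n}$. Hence, on $[-2a,2a]$, $P$ is within $e^{20}4^{-r}$ of its Taylor polynomial of degree $r$. The two laws of $v$ are supported in this interval, and their moments agree up to order $r$. Averaging over $v$ and then over $\xi'$, we obtain
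\[
\mathrm{TV}(\mu_{l-1},\mu_l)\le e^{20}4^{-r}+e^{-14L}.
\]
The sum of these bounds over $l$ is at most $e^{20}N^{1-\ln4}+N^{-13}$, which is below $0.04$ for large $N_0$. This proves Eq.~\eqref{tv}.

\emph{Step 5: adding up the errors.}
The entry $\hat x_{i1}$ is a function of the $i$-th row of $Z$. By Eq.~\eqref{tv},
\[
\nu_t\{|\hat x_{i1}-t|\ge\theta/2\}+\nu_{t+\theta}\{|\hat x_{i1}-t-\theta|\ge\theta/2\}\ge0.9.
\]
Integrating over $t\in[0,a-\theta]$ shows that $|\hat x_{i1}-\xi_i|\ge\theta/2$ with probability at least $0.45(1-\theta/a)\eta\ge0.4\eta$. By Eq.~\eqref{sparseevent}, the intersection of this event with $S$ has probability at least $\eta/3$. This holds for at least $N/2$ indices $i$. The left side of Eq.~\eqref{matlower} is therefore at least
\[
\frac N2\cdot\frac\eta3\cdot\frac{\theta^2}4=\frac{k\theta^2}{2400}.
\]
Substituting Eq.~\eqref{params} completes the proof. \qed
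\end{proof}

The hard signals are nonnegative and lie in one known column. Their law does not depend on the decoder, so the theorem also holds for randomized decoders, by conditioning on the random seed.

\section{Serial Recovery of Tensors}\label{secten}
\subsection{Serial Decoders for Tensors}
We return to Eq.~\eqref{model}, with the Bernoulli matrices, the noise and the risk specified in the Introduction.

\begin{definition}[Serial Decoder for Tensors]
Put $\cZ^{(0)}=\cY$. For $l=1,\ldots,d$, a serial decoder forms an array $\cZ^{(l)}$ indexed by $[N]^l\times[m]^{d-l}$. Each mode-$l$ fiber of $\cZ^{(l)}$ is a measurable function of the mode-$l$ fiber of $\cZ^{(l-1)}$ in the same position. This function may depend on the position, on all the matrices, and on $k$ and $\sigma$. The output is the real tensor $\hat\cX=\cZ^{(d)}$. The decoder has word length $b$ if $\cZ^{(1)},\ldots,\cZ^{(d-1)}$ have entries in $\Omega$. It has width $s$ if each mode-$1$ fiber of $\cZ^{(1)}$ has at most $s$ nonzero entries.
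\end{definition}

\subsection{Lower Bound in the Presence of Noise}
\begin{theorem}[Lower Bound for Tensors]\label{thmtensor}
There are absolute constants $c,C>0$ with the following property. Let $d\ge2$, $L=b+d\ln N$, $k\ge L^2$ and $kL\le m\le N/C$. Then every serial decoder with word length $b$ and width $s$ has risk at least
\[
\frac{c\,k^2\sigma^2}{L^9}\min\Big\{\frac Ns,\ m^{d-2}\Big\}.
\]
\end{theorem}
\begin{proof}
In terms of mode-$1$ unfoldings, Eq.~\eqref{model} reads
\[
Y_{(1)}=U_1X_{(1)}(U_d\otimes\ldots\otimes U_2)\trans+E_{(1)}.
\]
The Kronecker product has $M=m^{d-1}$ rows and entries $\pm M^{-1/2}$, and $L\ge b+\ln(NM)$. Stages $2,\ldots,d$ never combine entries with different first indices. So the unfolded decoder is serial in the sense of Definition~\ref{defmat}. By Lemma~\ref{lemreg}, $U_1$ is $K$-regular with probability at least $1/2$, and then Theorem~\ref{thmmat} applies. The law of $\xi$ does not depend on the matrices. Hence the risk is at least the average of the left side of Eq.~\eqref{matlower} over the matrices. \qed
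\end{proof}

Consider GTCS-S with $b$-bit storage and any tolerances chosen fiber by fiber. Each of its $\ell_1$ problems has a minimizer with at most $m$ nonzero entries. If such minimizers are used and $N\ge m^{d-1}$, then under the hypotheses of Theorem~\ref{thmtensor} its risk is at least
\begin{equation}\label{gtcs}
\frac c{L^9}\Big(\frac km\Big)^2\,\Ex\|\cE\|_F^2.
\end{equation}
So when $b$ and $m/k$ are polylogarithmic, Eq.~\eqref{old} has the right order up to logarithms, even for white noise. The same bound holds for every other solver with $m$-sparse output. For $d=2$, Eq.~\eqref{gtcs} holds with no condition on the width.

\subsection{Matching Upper Bounds}
Let $\delta_{2k}(A)$ be the least $\delta$ such that $|\,\|Ax\|_2^2-\|x\|_2^2|\le\delta\|x\|_2^2$ for all $2k$-sparse $x$. We use three known facts.
\begin{enumerate}
\item[(F1)] \cite[Thm.~12.31]{FR} Let $A\in\R^{n\times D}$ have independent, identically distributed rows and entries $\pm n^{-1/2}$, with $\Ex A\trans A$ equal to the identity. If $0<\delta<1$ and $n\ge C\delta^{-2}k\ln^4D$, then $\delta_{2k}(A)\le\delta$ with probability at least $1-D^{-\ln^3D}$.
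\item[(F2)] \cite[Thm.~2.1]{CZ} Let $\delta_{2k}(A)\le1/2$ and $y=Ax+e$, where $x$ is $k$-sparse and $\|A\trans e\|_\infty\le\gamma$. The Dantzig selector \cite{CT} is a minimizer $\hat x$ of $\|z\|_1$ subject to $\|A\trans(Az-y)\|_\infty\le\gamma$. It satisfies $\|\hat x-x\|_2\le C\sqrt k\,\gamma$.
\item[(F3)] \cite[Thm.~9.21]{OD} A polynomial $p$ of degree at most $n$ in independent uniform signs satisfies $\|p\|_{L_t}\le(t-1)^{n/2}\|p\|_{L_2}$ for $t\ge2$.
\end{enumerate}

\subsubsection{An Optimal Serial Decoder}
The next decoder applies a linear filter in each mode. It also forwards a few unfiltered samples, from which the last stage estimates the interference and subtracts it.

\begin{theorem}[Serial Recovery with Interference Correction]\label{thmupper}
For every $d\ge2$ there is $C_d$ with the following property. If $b\ge C_d\ln N$, $N\ge2$, $C_dk\ln^4N\le m\le N$ and $N/s\le\lfloor m/2\rfloor^{d-2}$, then some serial decoder with word length $b$ and width $s$ has risk at most
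\[
C_d\,k^2\sigma^2\,\frac Ns\,\ln^dN.
\]
\end{theorem}
\begin{proof}
Let $\sigma=1$ and $n=\lfloor m/2\rfloor$. The hypotheses make $N$ large in terms of $d$. We call an event \emph{rare} if its probability is at most $N^{-10d}$.

\emph{Step 1: filters and samples.}
For $d\ge3$, put $q=\lceil(N/s)^{1/(d-2)}\rceil\le n$. Give each $i_1\in[N]$ a label $(\ell_2,\ldots,\ell_{d-1})\in[q]^{d-2}$, using each label at most $s$ times. Fix $q$ disjoint subsets of $[n]$ of size $\lfloor n/q\rfloor$. For $d=2$ we have $s=N$, and all indices get the empty label.

Fix $p=(i_1,\ldots,i_{d-1})$, and use the label of $i_1$. Let $T_1=[n]$ and $\ell_1=0$. For $2\le l<d$, let $T_l$ be the $\ell_l$-th of the fixed subsets. For $l<d$ and $j\in[n]$, let $\kappa_l(j)$ be the element of $\{n+1,\ldots,2n\}$ that is congruent to $j+\ell_l$ modulo $n$. Put
\[
\beta_l=\frac m{|T_l|},\qquad\beta=\prod_{l<d}\beta_l\le C_d\frac Ns.
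\]
Let $v_l\in\R^m$ equal $\beta_l$ times column $i_l$ of $U_l$ on $T_l$, and zero elsewhere. Then $\|v_l\|_2^2=\beta_l$, $\|v_l\|_1=\sqrt m$, and
\begin{equation}\label{filter}
U_l\trans v_l=e_{i_l}+\chi_l.
\end{equation}
The coordinate $\chi_l(i_l)$ is zero. The other coordinates of $\chi_l$ are averages of disjoint sets of $|T_l|$ independent uniform signs. These signs are determined by the rows of $U_l$ in $T_l$.

For $I\subseteq[d-1]$ and $j\in[n]$, define a number $y_{p,I}(j)$ from $\cY$ as follows. Take the index $j$ in mode $d$, take the index $\kappa_l(j)$ in each mode $l\in I$, and contract with $v_l$ in each mode $l\in[d-1]\setminus I$.

\emph{Step 2: serial computation.}
A word of $\cZ^{(l)}$ holds $2^l$ numbers, one for each subset of $[l]$. Consider stage $l<d$ at a position whose last index is $j_d\le n$. Its input consists of $2^{l-1}$ numerical fibers. From each of them it sends two numbers to index $i_l$: the inner product with $v_l$, and the entry at $\kappa_l(j_d)$. After stage $d-1$, the fiber at $p$ holds all the vectors $y_{p,I}\in\R^n$.

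The entry $(i_1,j_2,\ldots,j_d)$ of $\cZ^{(1)}$ is needed only if $j_d\le n$ and $j_l\in T_l\cup\{\kappa_l(j_d)\}$ for $2\le l<d$. Given $(j_2,\ldots,j_d)$, at most one label meets these conditions. We set all other entries to $0$, so the width is $s$.

Each stored number is separately clipped to $[-N^{3d},N^{3d}]$ and rounded to a multiple of $N^{-2d}$. A word then takes at most $C_d\ln N$ bits. Outside a rare event, the entries of $\cY$ are bounded by $2N^2$. Each stage multiplies magnitudes and errors by at most $\sqrt m$. So, outside that event, no clipping occurs and each $y_{p,I}(j)$ is computed to within $1/N$.

\emph{Step 3: sparse estimates at the last stage.}
Let $\cW_{p,I}$ be the contraction of $\cX$ with $U_l\trans v_l$ in all modes $l\in[d-1]\setminus I$. It is a $k$-sparse tensor with modes $I\cup\{d\}$. Before rounding,
\[
n^{-1/2}m^{(|I|+1)/2}\,y_{p,I}=A\,\mathrm{vec}(\cW_{p,I})+e.
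\]
Row $j$ of $A$ is $n^{-1/2}$ times the Kronecker product of the sign patterns of row $\kappa_l(j)$ of $U_l$, $l\in I$, and row $j$ of $U_d$. By (F1), $\delta_{2k}(A)\le1/2$ outside a rare event. Given the matrices, the entries of $e$ are independent centered Gaussians with variance
\[
\omega_I^2=\frac{m^{|I|+1}}n\prod_{l\in[d-1]\setminus I}\beta_l\le3\beta\prod_{l\in I}|T_l|.
\]
Rounding changes $e$ by a vector of Euclidean norm at most $\omega_I$. The last stage applies the Dantzig selector with $\gamma=C_d\omega_I\sqrt{\ln N}$ and obtains $\hat\cW_{p,I}$. By the Gaussian tail bound and (F2), outside three rare events,
\begin{equation}\label{west}
\|\hat\cW_{p,I}-\cW_{p,I}\|_F^2\le C_d\,k\beta\ln N\prod_{l\in I}|T_l|.
\end{equation}

\emph{Step 4: removing the interference.}
By Eq.~\eqref{filter}, $e_{i_l}=U_l\trans v_l-\chi_l$. Substituting this in each mode $l<d$ gives
\begin{equation}\label{inclexcl}
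x_{i_1,\ldots,i_d}=\sum_{I\subseteq[d-1]}(-1)^{|I|}\sum_{\alpha\in[N]^I}\cW_{p,I}(\alpha,i_d)\prod_{l\in I}\chi_l(\alpha_l).
\end{equation}
Let $\tilde x_{i_1,\ldots,i_d}$ be the same expression with $\hat\cW_{p,I}$ in place of $\cW_{p,I}$.

Fix $I$. The computed vector $y_{p,I}$ uses only entries of $\cY$ whose indices in the modes $l\in I$ exceed $n$. The matrix $A$ uses only the corresponding rows of these $U_l$, and $\cW_{p,I}$ does not involve these $U_l$ at all. Hence $\hat\cW_{p,I}-\cW_{p,I}$ is independent of $(\chi_l)_{l\in I}$. Condition on this difference, and suppose that it satisfies Eq.~\eqref{west}. The error in the $I$-th term of Eq.~\eqref{inclexcl} is then a polynomial of degree at most $d-1$ in independent signs. Its second moment is at most
\[
\|\hat\cW_{p,I}-\cW_{p,I}\|_F^2\prod_{l\in I}|T_l|^{-1}\le C_d\,k\beta\ln N.
\]
Apply (F3) with $t=10d\ln N$ and Markov's inequality. Then take a union bound over the entries and the sets $I$. With probability at least $1-C_dN^{-9d}$, every entry satisfies
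\[
|\tilde x_{i_1,\ldots,i_d}-x_{i_1,\ldots,i_d}|\le\Delta,\qquad\Delta^2=C_d\,k\beta\ln^dN.
\]
The decoder sets to zero each $\tilde x_{i_1,\ldots,i_d}$ of magnitude at most $\Delta$, and clips the others to $[-N,N]$. On the event above, the error is zero off the support of $\cX$ and at most $2\Delta$ in each entry on the support. In every case the squared Frobenius error is at most $4N^{d+2}$. The risk is therefore at most $4k\Delta^2+1$. \qed
\end{proof}

This decoder serves to show that Theorem~\ref{thmtensor} is sharp. We do not claim that it is faster than GTCS-S or KCS.

\subsubsection{Narrow Serial Decoders and Joint Recovery}
The two remaining bounds are standard, and we include them for comparison. The first repeats the argument behind Eq.~\eqref{old}, with a solver that needs no tolerance.

\begin{proposition}\label{propother}
Let $N\ge2$ and $C_dk\ln^4N\le m\le N$.
\begin{enumerate}
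\item[(a)] If $b\ge C_d\ln N$, some serial decoder with word length $b$ and width $k$ has risk at most $C_dm^d\sigma^2$.
\item[(b)] Some decoder that is not required to be serial has risk at most $C_dk\sigma^2\ln N$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\sigma=1$. Both decoders clip their output to $[-N,N]$, so a bounded number of rare events contributes at most $1$ to the risk. By (F1), we may assume that $\delta_{2k}(U_l)\le1/(3d)$ for all $l$.

(a) On each fiber, take a best $k$-sparse least squares fit. For data $U_lx+e$ with $k$-sparse $x$, the fit satisfies $\|U_l(\hat x-x)\|_2\le2\|e\|_2$, and so $\|\hat x-x\|_2\le3\|e\|_2$. Every mode-$l$ fiber of $\cX\times_{l+1}U_{l+1}\ldots\times_dU_d$ is $k$-sparse. Summing squares over fibers shows that each stage multiplies the Frobenius error by at most $3$. Clipping and rounding as in the proof of Theorem~\ref{thmupper} add at most $1$ per stage. Hence $\|\hat\cX-\cX\|_F\le3^d(\|\cE\|_F+1)$.

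(b) The matrix $A=U_d\otimes\ldots\otimes U_1$ has unit columns, and $\delta_{2k}(A)\le\prod_l(1+\delta_{2k}(U_l))-1\le1/2$ by \cite{KCS}. Apply (F2) with $\gamma=C_d\sqrt{\ln N}$. \qed
\end{proof}

Suppose that $s\ge k$ and $N/s>\lfloor m/2\rfloor^{d-2}$, a range that Theorem~\ref{thmupper} does not cover. There, part (a) matches Theorem~\ref{thmtensor} to within a factor $C_dL^9(m/k)^2$.

\section{Conclusion}
Serial recovery replaces one large problem by many small ones, and it loses no accuracy when the measurements are exact. Under white noise, a loss cannot be avoided. For Bernoulli measurements, logarithmic word length and the parameter ranges stated above, the best serial risk is $k^2\sigma^2$ up to logarithms, for every fixed order $d\ge2$. Joint recovery attains $O(k\sigma^2\ln N)$. Keeping only $s$ entries per fiber after the first stage costs a further factor $N/s$, until that factor reaches the order $m^{d-2}$. At this point, if $m/k$ is polylogarithmic, the risk is comparable up to logarithms to the total noise energy, as in the estimate of \cite{FLSB}.

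We have not optimized the logarithmic factors, and the separation is an asymptotic one. The parallelizable method GTCS-P and the low-rank preprocessing proposed in \cite{FLSB} use all fibers together, so our lower bound does not cover them. It also leaves open how many repeated serial sweeps are needed to reach the risk of joint recovery.

\section*{Appendix}
\addcontentsline{toc}{section}{Appendix}
We prove Lemma~\ref{lemreg}. By \cite[Thm.~5.39]{V}, there are absolute constants $c_0,C_0>0$ such that an $n\times p$ matrix $A$ of independent uniform signs satisfies
\begin{equation}\label{sv}
\sqrt n-C_0\sqrt p-t\le\|Av\|_2\le\sqrt n+C_0\sqrt p+t\quad\text{for all unit }v\in\R^p
\end{equation}
with probability at least $1-2e^{-c_0t^2}$.

\begin{proof}
For (R1), apply Eq.~\eqref{sv} to $\sqrt m\,U\trans$ with $t=\sqrt N$. For (R2), apply it to each $m\times2k$ submatrix of $\sqrt m\,U$, with $t$ a large multiple of $\sqrt m$. There are at most $N^{2k}\le e^{2m}$ such submatrices. So each of these two conditions fails with probability at most $1/6$ when $K$ and $C$ are large.

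For (R3), choose an absolute constant $\epsilon\in(0,1/4]$ such that $[N]$ has at most $e^{c_0N/32}$ subsets of size at most $2\epsilon N$. Delete such a set of rows from $\sqrt m\,U\trans$, and apply Eq.~\eqref{sv} with $t=\sqrt N/4$. If $C$ is large, then with probability at least $5/6$ all the resulting matrices have least singular value at least $\sqrt N/4$. On this event, every unit vector $v$ satisfies $|u_l\trans v|\ge1/(4\sqrt m)$ for more than $2\epsilon N$ indices $l$. Otherwise, deleting those indices would contradict the bound on the least singular value. Consequently, if $|B|\le\epsilon N$, then
\[
\sum_{l\notin B}|u_l\trans v|\ge\frac{\epsilon N}{4\sqrt m}\quad\text{for all unit }v.
\]
The left side is the support function of the convex set $\{Uh:\|h\|_\infty\le1,\ h=0\text{ on }B\}$. This set therefore contains the centered ball of radius $\epsilon N/(4\sqrt m)$, which gives (R3) for $K\ge4/\epsilon$. \qed
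\end{proof}

\end{document}
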